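\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

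\title{A sharp continuity condition for the nonlinear Kolmogorov equation of semi-Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent We study the nonlinear Kolmogorov equation of a non-explosive semi-Markov process with a general state space, locally integrable hazard rates and square-integrable data. For bounded rates and a Lipschitz generator, Bandini and Confortola proved existence, uniqueness and a representation by backward stochastic differential equations (BSDEs). We remove the first assumption and replace the second by an optimal one. Suppose that the probability of a jump within time $h$ is at most $m(h)$, where $m$ is concave and may be identically $1$. Suppose also that the generator has concave moduli of continuity, $\rho$ in the unknown and $\omega\not\equiv0$ in its jumps. Then an explicit integral test on $(m,\rho,\omega)$ implies all three conclusions. Whenever the test fails, we construct a process obeying the same bound and two bounded generators with the same moduli: one gives two solutions, and the other gives no measurable solution. For Weibull or gamma holding times of shape $\gamma\in(0,1]$, linear $\rho$, and $\omega(r)=r\log^\beta(1/r)$ near zero, the equation is well posed for all state spaces, jump kernels and data exactly when $\beta\le(1+\gamma)/2$.
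\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how much continuity the nonlinear term of a semi-Markov Kolmogorov equation must have for the equation to be well posed, and how the answer depends on the holding times.

We begin with the setting. A semi-Markov process $X$ on a measurable space $K$ is specified by a hazard rate $\lambda(x,a)$ and a jump kernel $\bar q(x,a,dy)$. Here $x$ is the current state and the age $a$ is the time elapsed since the last jump. The pair $(X_s,a_s)$ is Markov. Put $\nu=\lambda\bar q$ and
\[
\cL v(t,x,a)=\int_K[v(t,y,0)-v(t,x,a)]\,\nu(x,a,dy),
\]
and let $D$ be the derivative along the characteristics $s\mapsto(t+s,x,a+s)$. The nonlinear Kolmogorov equation on $[0,T]$ is
\begin{equation}\label{eq:intro}
\begin{cases}
Dv(t,x,a)+\cL v(t,x,a)+f\big(t,x,a,v(t,x,a),v(t,\cdot,0)-v(t,x,a)\big)=0,\\
v(T,x,a)=g(x,a).
\end{cases}
\end{equation}
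The main theorem of Bandini and Confortola \cite[Theorem 4.7]{BC} assumes that $\lambda$ is bounded, that $f(t,x,a,r,z)$ is Lipschitz in $(r,z)\in\R\times L^2(\nu(x,a,\cdot))$, and that the data are square integrable along the process. It states that \eqref{eq:intro} has a unique square-integrable solution, which is represented by a family of BSDEs.

We keep the same class of solutions and the same integrability of the data. Of the process we require that $\lambda(x,\cdot)$ be locally integrable and that there be no explosion. We measure the frequency of jumps by a concave nondecreasing function $m$ with values in $(0,1]$ such that the first jump time satisfies
\begin{equation}\label{eq:m}
\P^{x,a}(T_1\le h)\le m(h)\qquad\text{for all }x,\ a\text{ and }h>0.
\end{equation}
The choice $m\equiv1$ is always possible. Of the generator we require
\[
|f(t,x,a,r,z)-f(t,x,a,r',z')|\le\rho(|r-r'|)+\omega\big(\|z-z'\|_{L^2(\nu(x,a,\cdot))}\big),
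\]
with concave moduli $\rho$ and $\omega\not\equiv0$. The decisive condition turns out to be
\begin{equation}\label{eq:test}
\int_0^1\min\Big\{\frac r{\rho(r)},\ \kappa^{-1}\Big(\frac r{\omega(r)}\Big)\Big\}\frac{dr}r=\infty,
\qquad\text{where }\kappa(h)=\sqrt{h\,m(h)}.
\end{equation}

In Section \ref{sec:kolm} we show that \eqref{eq:test} implies existence, uniqueness, stability and the BSDE representation (Theorem \ref{thm:main}). Linear moduli satisfy \eqref{eq:test} for every $m$, so this contains the theorem of \cite{BC}. No monotonicity in $z$ is assumed and no comparison principle is used. The proof rests on a lower bound, obtained in Section \ref{sec:prel}, for the time which the difference of two solutions needs in order to double.

In Section \ref{sec:nec} we prove the converse. For fixed $(m,\rho,\omega)$, condition \eqref{eq:test} is equivalent to uniqueness for all processes and data as above. It is also equivalent to existence for all of them (Corollary \ref{cor:equiv}). In particular, Peano's theorem fails for \eqref{eq:intro}, even with bounded rates, $g=0$ and a bounded generator that is uniformly continuous in $(r,z)$. The example of nonexistence has an uncountable standard Borel state space. Necessity concerns classes of equations; a particular equation may be well posed although \eqref{eq:test} fails.

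For $m(h)=\min\{1,Ch^\gamma\}$, $0\le\gamma\le1$, the test becomes
\begin{equation}\label{eq:power}
\int_0^1\frac{dr}{\rho(r)+r\,(\omega(r)/r)^{2/(1+\gamma)}}=\infty .
\end{equation}
Bounded rates correspond to $\gamma=1$, where this is Osgood's condition for $\rho+\omega$. The class of all non-explosive processes corresponds to $\gamma=0$. The intermediate exponents are a genuine feature of the age dependence: for linear $\rho$ they remain sharp when all states share one Weibull or gamma holding time law of shape $\gamma$ (Corollary \ref{cor:weibull}). Section \ref{sec:control} records the consequence of Theorem \ref{thm:main} for the control problem of \cite{BC}.

We now turn to earlier work. The theorem of \cite{BC} extends that of Confortola and Fuhrman \cite{CF} for pure jump Markov processes with bounded rates. Lipschitz BSDEs with much more general compensators are treated in \cite{CFmpp}, \cite{CFJ} and \cite{PPS}. Barrasso and Russo \cite{BR} associate mild solutions with Lipschitz BSDEs over general Markov processes. Thus the removal of the bound on $\lambda$ for Lipschitz $f$ is close to known results. The contribution of this paper is the test \eqref{eq:test}, its dependence on the holding times, and its necessity for each of existence and uniqueness.

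Conditions of Osgood type in the variable $r$ are studied for Brownian BSDEs in \cite{Mao} and \cite{FJD}. For equations with jumps they appear in \cite{GS} and, with a generator independent of the jump integrand, in \cite{JLS}. Generators that are not Lipschitz in the jump integrand are handled in \cite{BBK} by comparison arguments. Locally Lipschitz generators are considered in \cite{Bah}, where a square root of a logarithm already occurs, and in \cite{AK} for jump Markov processes. These papers also cover features, such as superlinear growth or merely integrable data, which we do not treat.

The exponent in \eqref{eq:power} is the counterpart of Gripenberg's condition for Volterra equations \cite{Gri}; Example \ref{ex:four} makes the link explicit. For differential equations in Banach spaces, nonexistence with continuous coefficients is due in general to Godunov \cite{God}, and examples with a prescribed non-Osgood modulus are due to Shkarin \cite{Shk}. The last step of our nonexistence proof adapts the idea of Tsirelson's example \cite{Tsi}. Similar obstructions to measurability are known in game theory \cite{Sim}.

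\section{Notation, assumptions and preliminary estimates}\label{sec:prel}

\subsection{Semi-Markov processes}

Let $(K,\cK)$ be a measurable space and $T>0$. Put $S=K\times[0,\infty)$ and $\Sigma=[0,T]\times S$, with their product $\sigma$-algebras. We are given a measurable function $\lambda:S\to[0,\infty)$ and a probability kernel $\bar q$ from $S$ to $K$. We write
\[
\nu(x,a,dy)=\lambda(x,a)\bar q(x,a,dy),\quad
\|z\|_{x,a}^2=\int_K|z(y)|^2\nu(x,a,dy),\quad
G(x,a,s)=e^{-\int_a^{a+s}\lambda(x,u)du}.
\]
Under $\P^{x,a}$ the process $(X_s,a_s)$ equals $(x,a+s)$ until the first jump time $T_1\le\infty$, and
\[
\P^{x,a}(T_1\in ds,\ X_{T_1}\in dy)=G(x,a,s)\,\nu(x,a+s,dy)\,ds .
\]
At $T_1$ the process starts afresh from $(X_{T_1},0)$, and so on. The jump times are denoted by $T_n$. The Ionescu Tulcea theorem gives these laws, measurably in $(x,a)$, with no condition on $(K,\cK)$.

\begin{hypothesis}\label{hyp:X}
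For every $(x,a)\in S$ we have $\int_0^a\lambda(x,u)\,du<\infty$, and $T_n\to\infty$ $\P^{x,a}$-a.s.
\end{hypothesis}

A \emph{profile} is a concave nondecreasing function $m:(0,\infty)\to(0,1]$. We denote by $\mathfrak S(m)$ the class of processes, on arbitrary state spaces, which satisfy Hypothesis \ref{hyp:X} and \eqref{eq:m}. The ratio $m(h)/h$ is nonincreasing. The function $\kappa(h)=\sqrt{hm(h)}$ is an increasing bijection of $(0,\infty)$, and
\begin{equation}\label{eq:kappa}
\kappa(Mh)\ge\sqrt M\,\kappa(h)\quad(M\ge1),\qquad \kappa(h)\ge h\sqrt{m(1)}\quad(h\le1).
\end{equation}

Let $p=\sum_{n\ge1}\delta_{(T_n,X_{T_n})}$. Let $(\cF_s)$ be the completed filtration generated by $p$, which is right continuous, and let $\E_s$ be the conditional expectation given $\cF_s$. We use the following standard facts; see \cite[Chapter VIII and Appendix A2]{Bre} and \cite[Section 2]{BC}. The process $(X,a)$ is Markov. In particular, for $X\in\mathfrak S(m)$,
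\begin{equation}\label{eq:jumpprob}
\P^{x,a}\big(\text{there is a jump in }(s,s+h]\,\big|\,\cF_s\big)\le m(h).
\end{equation}
The compensator of $p$ is $\nu(X_{s-},a_{s-},dy)\,ds$, and $q$ denotes the compensated measure. For a predictable $Z=Z_s(y)$ we abbreviate $\|Z_s\|=\|Z_s\|_{X_{s-},a_{s-}}$. If $\E\int_0^T\|Z_s\|^2ds<\infty$, then $M=\int_0^\cdot\int_KZ\,dq$ is a square-integrable martingale of finite variation. For stopping times $\sigma\le\sigma'\le T$ it satisfies
\begin{equation}\label{eq:iso}
\E_\sigma\sum_{\sigma<u\le\sigma'}|\Delta M_u|^2=\E_\sigma\int_\sigma^{\sigma'}\|Z_u\|^2du .
\end{equation}

For $\theta=(t,x,a)\in\Sigma$ and $0\le s\le T-t$ we set
\[
\theta_s=(t+s,X_s,a_s),\qquad\theta^s=(t+s,x,a+s).
\]
For a measurable function $F$ on $\Sigma$ let $[F]_\theta^2=\E^{x,a}\int_0^{T-t}|F(\theta_s)|^2ds$. Let $\cH$ be the space of real measurable $F$ such that $[F]_\theta<\infty$ for every $\theta$. Restricting the expectation to $\{T_1>T-t\}$, as in \cite{CF} and \cite{BC}, gives
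\begin{equation}\label{eq:char}
\int_0^{T-t}|F(\theta^s)|^2ds\le\frac{[F]^2_\theta}{G(x,a,T-t)} .
\end{equation}

\subsection{The data and the integral test}

A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ vanishing at $0$. Every modulus $\omega$ satisfies
\begin{equation}\label{eq:mod}
\omega(r)\min\{1,u/r\}\le\omega(u)\le\omega(r)\max\{1,u/r\},\qquad u\ge0,\ r>0 .
\end{equation}
Throughout, $\rho$ and $\omega$ are moduli and $\omega\not\equiv0$. We allow $\rho\equiv0$, and then $r/\rho(r)=\infty$. The function
\[
\Theta(r)=\min\big\{r/\rho(r),\ \kappa^{-1}(r/\omega(r))\big\}
\]
is positive, finite and nondecreasing. Hence, for any $b>1$, condition \eqref{eq:test} is equivalent to $\sum_{k\ge0}\Theta(b^{-k})=\infty$. From \eqref{eq:mod} we also get
\begin{equation}\label{eq:epsn}
\eps_n:=\sup_{u,u'\ge0}\{\rho(u)+\omega(u')-n(u+u')\}\longrightarrow0\qquad(n\to\infty).
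\end{equation}

\begin{hypothesis}\label{hyp:f}
\begin{itemize}
\item[(i)] $g:S\to\R$ is measurable, and $\E^{x,a}|g(X_{T-t},a_{T-t})|^2<\infty$ for all $(t,x,a)\in\Sigma$.
\item[(ii)] $f(\theta,r,z)\in\R$ is defined for $\theta=(t,x,a)\in\Sigma$, $r\in\R$ and measurable $z:K\to\R$ with $\|z\|_{x,a}<\infty$. For each bounded $z$ it is measurable in $(\theta,r)$.
\item[(iii)] $|f(\theta,r,z)-f(\theta,r',z')|\le\rho(|r-r'|)+\omega(\|z-z'\|_{x,a})$.
\item[(iv)] $f(\cdot,0,0)\in\cH$.
\end{itemize}
\end{hypothesis}

For linear $\rho$ and $\omega$ these are the assumptions of \cite{BC}. Condition (iv) is displayed there for $t=0$, and is used for every $t$ when the time-shifted BSDEs are solved.

\begin{remark}\label{rem:meas}
For a countable algebra $\cA\subset\cK$, let $\cD(\cA)$ be the countable set of $\cA$-simple functions with rational values. It is dense in $L^2(K,\sigma(\cA),\mu)$ for every finite measure $\mu$. So for $\sigma(\cA)$-measurable $z$,
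\begin{equation}\label{eq:inf}
f(\theta,r,z)=\inf_{r'\in\mathbb Q,\ z'\in\cD(\cA)}\big\{f(\theta,r',z')+\rho(|r-r'|)+\omega(\|z-z'\|_{x,a})\big\}.
\end{equation}
A real measurable function on a product with factor $K$ remains measurable when $\cK$ is replaced by a suitable $\sigma(\cA)$. Therefore \eqref{eq:inf} shows that all the compositions with $f$ used below are measurable.
\end{remark}

\subsection{BSDEs and a doubling estimate}

For $\theta=(t,x,a)$, let $\mathbb M^\theta$ be the space of pairs $(Y,Z)$ on $[0,T-t]$ such that $Y$ is c\`adl\`ag and adapted, $Z$ is predictable, and $\E^{x,a}\int_0^{T-t}(Y_s^2+\|Z_s\|^2)ds<\infty$. Pairs are identified when this quantity vanishes for their difference. The BSDE associated with \eqref{eq:intro} is, under $\P^{x,a}$,
\begin{equation}\label{eq:bsde}
Y_s+\int_s^{T-t}\!\!\int_KZ_u(y)\,q(du\,dy)=g(X_{T-t},a_{T-t})+\int_s^{T-t}f(\theta_u,Y_u,Z_u)\,du,\quad s\in[0,T-t].
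\end{equation}

Suppose that $(Y,Z)\in\mathbb M^\theta$ satisfies
\begin{equation}\label{eq:dyn}
dY_s=-F_s\,ds+\int_KZ_s(y)\,q(ds\,dy)
\end{equation}
for a progressive $F$ with $\E\int_0^{T-t}F_s^2ds<\infty$. Then $\sup_s|Y_s|\in L^2$ by Doob's inequality. Hence the stochastic integral in the product rule for $e^{\alpha s}Y_s^2$ is a martingale. For $\alpha\ge0$ and stopping times $\sigma\le s_1\le T-t$ we obtain
\begin{equation}\label{eq:energy}
e^{\alpha\sigma}Y_\sigma^2+\E_\sigma\int_\sigma^{s_1}e^{\alpha u}(\alpha Y_u^2+\|Z_u\|^2)\,du
=\E_\sigma\Big[e^{\alpha s_1}Y_{s_1}^2+2\int_\sigma^{s_1}e^{\alpha u}Y_uF_u\,du\Big].
\end{equation}

\begin{proposition}\label{prop:key}
Assume \eqref{eq:test}. For every $\delta>0$ there is $\eps>0$, depending only on $\delta,T,m,\rho,\omega$, with the following property. Let $X\in\mathfrak S(m)$ and $\theta\in\Sigma$, and let $(Y,Z)\in\mathbb M^\theta$ satisfy \eqref{eq:dyn} with
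\[
|Y_{T-t}|\le\eps\quad\text{a.s.},\qquad|F_s|\le\eps+\rho(|Y_s|)+\omega(\|Z_s\|)\quad ds\otimes d\P^{x,a}\text{-a.e.}
\]
Then $\sup_s|Y_s|\le\delta$ a.s., and $\E^{x,a}\int_0^{T-t}\|Z_s\|^2ds\le\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: boundedness.} Let $\eps\le1$ and $C=1+\rho(1)+\omega(1)$. Then $|F|\le C(1+|Y|+\|Z\|)$, so
\[
2YF\le1+(3C^2+2C)Y^2+\tfrac12\|Z\|^2 .
\]
With $\alpha=3C^2+2C$, identity \eqref{eq:energy} gives $Y_s^2+\frac12\E_s\int_s^{T-t}\|Z_u\|^2du\le e^{\alpha T}(1+T)$. Consequently $\E_s\int_s^{T-t}|F_u|du\le C_1$, where $C_1$ depends only on $C$ and $T$.

\emph{Step 2: the doubling time.} Let $c=m(1)/400$, $r\ge2\eps$ and $h=c\min\{1,\Theta(r)\}$. Let $[s_0,s_1]\subset[0,T-t]$ be a deterministic interval of length at most $h$. We claim that
\begin{equation}\label{eq:double}
|Y_{s_1}|\le r\ \text{ a.s.}\quad\Longrightarrow\quad\sup_{s_0\le s\le s_1}|Y_s|\le2r\ \text{ a.s.}
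\end{equation}
Put
\[
\Gamma=\sup_{s_0\le s\le s_1}\Big\|\E_s\int_s^{s_1}|F_u|\,du\Big\|_{L^\infty}\le C_1,\qquad y_*=r+\Gamma .
\]
Since $Y_s=\E_s[Y_{s_1}+\int_s^{s_1}F_udu]$, we have $|Y|\le y_*$ on $[s_0,s_1]$. By right continuity and optional sampling, $\E_\sigma\int_\sigma^{s_1}|F_u|du\le\Gamma$ for every stopping time $\sigma$ with values in $[s_0,s_1]$. For such $\sigma$, identity \eqref{eq:energy} with $\alpha=0$ gives
\[
\E_\sigma\int_\sigma^{s_1}\|Z_u\|^2du\le r^2+2y_*\Gamma\le2y_*^2 .
\]

This bound can be improved, because the quadratic variation of $Y$ does not grow before a jump occurs. Fix $s\in[s_0,s_1]$ and let $\sigma$ be the first jump time strictly after $s$. By \eqref{eq:iso} and \eqref{eq:jumpprob},
\[
\E_s\int_s^{s_1}\|Z_u\|^2du
=\E_s\Big[1_{\{\sigma\le s_1\}}\Big(|\Delta Y_\sigma|^2+\E_{\sigma\wedge s_1}\int_{\sigma\wedge s_1}^{s_1}\|Z_u\|^2du\Big)\Big]\le6y_*^2\,m(h).
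\]
The Cauchy--Schwarz inequality yields $\E_s\int_s^{s_1}\|Z_u\|du\le3y_*\kappa(h)$. By \eqref{eq:mod} we have $\rho(|Y|)\le y_*\rho(r)/r$ and $\omega(\|Z\|)\le(y_*+\|Z\|)\,\omega(r)/r$ on $[s_0,s_1]$. Therefore
\[
\Gamma\le\eps h+y_*\Big(h\,\frac{\rho(r)}r+(h+3\kappa(h))\frac{\omega(r)}r\Big).
\]
Here $h\rho(r)/r\le c\le1/400$. Moreover, by \eqref{eq:kappa},
\[
h+3\kappa(h)\le\frac{4\kappa(h)}{\sqrt{m(1)}}\le4\sqrt{\frac c{m(1)}}\;\kappa(\Theta(r))\le\frac r{5\,\omega(r)} .
\]
Thus $\Gamma\le r/2+(r+\Gamma)/4$, that is, $\Gamma\le r$. This proves \eqref{eq:double}.

\emph{Step 3: iteration.} Choose $j\ge0$ with $2^{-j}(1+2C_1)\le\delta$. By \eqref{eq:test} there is $N>j$ such that
\[
\sum_{k=j+1}^Nc\min\{1,\Theta(2^{-k})\}\ge T .
\]
Take $\eps=2^{-N-1}$. Moving backward from $T-t$, apply \eqref{eq:double} with $r=2^{-N},\dots,2^{-j-1}$ on consecutive intervals until time $0$ is reached. This gives $\sup_s|Y_s|\le2^{-j}\le\delta$. Finally, \eqref{eq:energy} gives $\E\int_0^{T-t}\|Z_s\|^2ds\le2^{-2j}+2^{1-j}C_1\le\delta$.
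\end{proof}

\section{The nonlinear Kolmogorov equation}\label{sec:kolm}

In this section $X$ satisfies Hypothesis \ref{hyp:X} and $(f,g)$ satisfies Hypothesis \ref{hyp:f}. For a measurable $v:\Sigma\to\R$ and $\theta=(t,x,a)$ we put
\[
\nabla v(\theta)=v(t,\cdot,0)-v(\theta),\qquad\|\nabla v\|(\theta)=\|\nabla v(\theta)\|_{x,a},\qquad
N_\theta(v)^2=[v]_\theta^2+\big[\|\nabla v\|\big]_\theta^2 .
\]
Let $\cV$ be the space of those $v$ for which $N_\theta(v)<\infty$ for all $\theta$. We write
\[
\cL v(\theta)=\int_K\nabla v(\theta)(y)\,\nu(x,a,dy),\qquad f[v](\theta)=f(\theta,v(\theta),\nabla v(\theta)),
\]
and give each expression the value $0$ where it is undefined. For $v\in\cV$, by \eqref{eq:char}, this convention concerns only a null subset of each characteristic. For such $v$ we have $f[v]\in\cH$. Since $|\cL v|\le\sqrt\lambda\,\|\nabla v\|$, we also have
\begin{equation}\label{eq:Lv}
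\int_0^{T-t}|\cL v(\theta^s)|\,ds\le C_\theta N_\theta(v),
\end{equation}
with a finite constant $C_\theta$ independent of $v$. The same bound holds with $|\nabla v|$ in place of $\nabla v$ in the definition of $\cL v$. So the following definition, which is that of \cite{BC}, makes sense.

\begin{definition}\label{def:sol}
A \emph{solution} of the nonlinear Kolmogorov equation is a function $v\in\cV$ such that
\begin{equation}\label{eq:K}
v(\theta)=g(x,a+T-t)+\int_0^{T-t}(\cL v+f[v])(\theta^s)\,ds\qquad\text{for all }\theta=(t,x,a)\in\Sigma .
\end{equation}
\end{definition}

We first treat the linear equation
\begin{equation}\label{eq:lin}
v(\theta)=g(x,a+T-t)+\int_0^{T-t}(\cL v+F)(\theta^s)\,ds,\qquad\theta\in\Sigma .
\end{equation}
The pathwise computation in the next proof is the formula of It\^o type of \cite[Lemma 4.2]{BC}.

\begin{lemma}\label{lem:lin}
For $F\in\cH$, equation \eqref{eq:lin} has exactly one solution in $\cV$, namely
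\begin{equation}\label{eq:FK}
v(\theta)=\E^{x,a}\Big[g(X_{T-t},a_{T-t})+\int_0^{T-t}F(\theta_s)\,ds\Big].
\end{equation}
For every $\theta$, the pair $Y_s=v(\theta_s)$, $Z_s=\nabla v(\theta_{s-})$ belongs to $\mathbb M^\theta$. It satisfies \eqref{eq:dyn} with $F_s=F(\theta_s)$ and $Y_{T-t}=g(X_{T-t},a_{T-t})$.
\end{lemma}

\begin{proof}
Suppose that a measurable $v$ satisfies \eqref{eq:lin} and that $\int_K|\nabla v|\,d\nu$ is integrable along every characteristic. Between jumps $\theta_s$ follows a characteristic, so $Y$ is absolutely continuous there, with derivative $-(\cL v+F)(\theta_s)$. At $T_n$ it jumps by $Z_{T_n}(X_{T_n})$. There are finitely many jumps, and therefore
\begin{equation}\label{eq:ito}
M_s:=Y_s-v(\theta)+\int_0^sF(\theta_u)\,du=\int_0^s\!\!\int_KZ_u(y)\,q(du\,dy).
\end{equation}
If $v\in\cV$, then $M$ is a martingale, and \eqref{eq:FK} follows by taking expectations. This proves uniqueness and the statements about $(Y,Z)$.

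Conversely, define $v$ by \eqref{eq:FK}. It is finite and measurable. Write $G_s=G(x,a,s)$. Conditioning on the first jump of the process started at $\theta^u$, and multiplying by $G_u$, we get
\[
G_u\,v(\theta^u)=G_{T-t}\,g(x,a+T-t)+\int_u^{T-t}G_s\Big(F(\theta^s)+\int_Kv(t+s,y,0)\,\nu(x,a+s,dy)\Big)ds .
\]
The same computation with $|g|$ and $|F|$ shows that the integrals converge absolutely. The function $G_u$ is absolutely continuous and bounded away from zero, and $G_u'=-\lambda(x,a+u)G_u$. Hence $u\mapsto v(\theta^u)$ is absolutely continuous, $\int_K|\nabla v|\,d\nu$ is integrable along the characteristic, and the product rule gives \eqref{eq:lin}.

Thus \eqref{eq:ito} holds. Let $\Xi\in L^2$ be the random variable inside the expectation in \eqref{eq:FK}. By the Markov property $M_s=\E_s\Xi-\E\Xi$, so $M$ is a square-integrable martingale. This gives $[v]_\theta<\infty$. By the compensation formula for nonnegative integrands,
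\[
\big[\|\nabla v\|\big]_\theta^2=\E\sum_{s\le T-t}|\Delta M_s|^2\le\E M_{T-t}^2<\infty .
\]
So $v\in\cV$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $v_k\in\cV$ solve \eqref{eq:lin} with source $F_k\in\cH$. Suppose that for every $\theta$, as $k,l\to\infty$,
\[
|v_k(\theta)-v_l(\theta)|+N_\theta(v_k-v_l)\to0,\qquad\big[F_k-f[v_k]\big]_\theta\to0 .
\]
Then the pointwise limit $v$ of $(v_k)$ is a solution of \eqref{eq:K}.
\end{lemma}

\begin{proof}
By Fatou's lemma, $N_\theta(v_k-v)\le\liminf_lN_\theta(v_k-v_l)\to0$. In particular $v\in\cV$. By \eqref{eq:epsn},
\[
\big[f[v_k]-f[v]\big]_\theta\le\eps_n\sqrt T+2nN_\theta(v_k-v)
\]
for all $n$. Hence $[F_k-f[v]]_\theta\to0$. Estimates \eqref{eq:char} and \eqref{eq:Lv} now allow us to pass to the limit in \eqref{eq:lin} at every $\theta$.
\end{proof}

We can now state the positive half of the result.

\begin{theorem}\label{thm:main}
Let $X\in\mathfrak S(m)$, let $(f,g)$ satisfy Hypothesis \ref{hyp:f}, and assume \eqref{eq:test}. Then \eqref{eq:K} has a unique solution $v$. For every $\theta=(t,x,a)$ the BSDE \eqref{eq:bsde} has a unique solution in $\mathbb M^\theta$, given by
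\begin{equation}\label{eq:rep}
Y_s=v(t+s,X_s,a_s),\qquad Z_s(y)=v(t+s,y,0)-v(t+s,X_{s-},a_{s-}).
\end{equation}
In particular $v(t,x,a)=Y_0$.

Moreover, let $\delta$ and $\eps$ be as in Proposition \ref{prop:key}. If $(f',g')$ also satisfies Hypothesis \ref{hyp:f}, with $|f-f'|\le\eps$ and $|g-g'|\le\eps$, then the corresponding solution $v'$ satisfies $\sup_\Sigma|v-v'|\le\delta$.
\end{theorem}

\begin{proof}
\emph{Uniqueness and representation.} The difference of two solutions of \eqref{eq:bsde} satisfies the assumptions of Proposition \ref{prop:key} for every $\eps>0$. It therefore vanishes. If $v$ solves \eqref{eq:K}, then Lemma \ref{lem:lin} with $F=f[v]$ shows that \eqref{eq:rep} solves \eqref{eq:bsde}. So $v(\theta)=Y_0$ is uniquely determined. The last assertion of the theorem is Proposition \ref{prop:key} applied to the difference of the two BSDEs.

\smallskip
\emph{Existence for Lipschitz $f$.} Suppose that (iii) holds with both moduli equal to $u\mapsto Lu$. Let $v_0=0$, and let $v_{k+1}$ solve \eqref{eq:lin} with source $f[v_k]$. Fix $\theta$, and let $(Y^k,Z^k)$ be the pair associated with $v_k-v_{k-1}$ by \eqref{eq:rep}. For $k\ge1$ we have $Y^{k+1}_{T-t}=0$ and, almost everywhere,
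\[
2|Y^{k+1}_s|\,\big|(f[v_k]-f[v_{k-1}])(\theta_s)\big|\le4L^2|Y_s^{k+1}|^2+\tfrac12\big(|Y_s^k|^2+\|Z_s^k\|^2\big).
\]
Put $\alpha=4L^2+1$ and $\Pi_k=\E^{x,a}\int_0^{T-t}e^{\alpha s}(|Y_s^k|^2+\|Z_s^k\|^2)ds<\infty$. Then \eqref{eq:energy} gives
\[
|v_{k+1}(\theta)-v_k(\theta)|^2+\Pi_{k+1}\le\tfrac12\Pi_k .
\]
Hence Lemma \ref{lem:limit} applies, with $F_k=f[v_{k-1}]$.

\smallskip
\emph{Existence when $\cK=\sigma(\cA)$ for a countable algebra $\cA$.} We use inf-convolution, in the manner of \cite{LSM}, \cite{FJD} and \cite{JLS}. For $n$ so large that $\eps_n<\infty$, set
\[
f_n(\theta,r,z)=\inf_{r'\in\mathbb Q,\ z'\in\cD(\cA)}\big\{f(\theta,r',z')+n|r-r'|+n\|z-z'\|_{x,a}\big\}.
\]
We have $f-\eps_n\le f_n$ by \eqref{eq:epsn}, and $f_n\le f$ by density. Thus $f_n$ satisfies Hypothesis \ref{hyp:f} with linear moduli. Let $v_n$ be a solution for $(f_n,g)$. Wherever $\|\nabla v_n\|$ and $\|\nabla v_k\|$ are finite,
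\[
\big|f_n[v_n]-f_k[v_k]\big|\le\eps_n+\eps_k+\rho(|v_n-v_k|)+\omega(\|\nabla(v_n-v_k)\|).
\]
By Lemma \ref{lem:lin} and Proposition \ref{prop:key}, $|v_n(\theta)-v_k(\theta)|+N_\theta(v_n-v_k)\to0$ as $n,k\to\infty$. Lemma \ref{lem:limit}, with $F_n=f_n[v_n]$, gives a solution.

\smallskip
\emph{Existence in general.} Call a function on $S$ or $\Sigma$ \emph{$\cA$-measurable} if it is measurable when $\cK$ is replaced by $\sigma(\cA)$. Choose a countable algebra $\cA_0\subset\cK$ such that $\lambda$ and $g$ are $\cA_0$-measurable. Given $\cA_j$, choose a countable algebra $\cA_{j+1}\supset\cA_j$ in $\cK$ such that the countably many functions
\[
\bar q(\cdot,A)\quad(A\in\cA_j),\qquad f(\cdot,r,z)\quad(r\in\mathbb Q,\ z\in\cD(\cA_j))
\]
are $\cA_{j+1}$-measurable. Let $\cA=\bigcup_j\cA_j$.

By the monotone class theorem, $\bar q$ restricts to a kernel on $(K,\sigma(\cA))$. By \eqref{eq:inf}, the restriction of $f$ satisfies Hypothesis \ref{hyp:f}(ii) on this space. The laws of the new process are the restrictions of the $\P^{x,a}$, so all the other assumptions are inherited. The previous step gives a solution of the restricted problem. The integrals in Definition \ref{def:sol} have the same values for the two $\sigma$-algebras, so this function also solves the original problem.
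\end{proof}

\section{Necessity of the integral test}\label{sec:nec}

\subsection{Statement of the results}

\begin{theorem}\label{thm:nec}
Let $T>0$, and suppose that \eqref{eq:test} fails for $(m,\rho,\omega)$.
\begin{itemize}
\item[(I)] There are a process $X\in\mathfrak S(m)$ on a standard Borel space and bounded generators $f_1,f_2$ satisfying Hypothesis \ref{hyp:f} with the following property. For $g=0$, equation \eqref{eq:K} has at least two bounded solutions when $f=f_1$, and has no solution when $f=f_2$.
\item[(II)] Suppose that $\rho\equiv0$. Let $\lambda_*:[0,\infty)\to[0,\infty)$ be locally integrable, with $\lambda_*(a)\ge c_*m(a)/a$ on $(0,a_*]$ for some $c_*,a_*>0$. Then such generators also exist for a process on a standard Borel space which satisfies Hypothesis \ref{hyp:X} and has $\lambda(x,a)=\lambda_*(a)$ in every state.
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:main} this gives the announced characterization.

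\begin{corollary}\label{cor:equiv}
Fix $T>0$, a profile $m$, and moduli $\rho$ and $\omega\not\equiv0$. The following are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{eq:test} holds.
\item[(b)] For every $X\in\mathfrak S(m)$ and all data satisfying Hypothesis \ref{hyp:f}, equation \eqref{eq:K} has at least one solution.
\item[(c)] For every $X\in\mathfrak S(m)$ and all data satisfying Hypothesis \ref{hyp:f}, equation \eqref{eq:K} has at most one solution.
\end{itemize}
\end{corollary}

If $m(h)=\min\{1,Ch^\gamma\}$ with $0\le\gamma\le1$, then $\kappa^{-1}(u)$ is comparable to $u^{2/(1+\gamma)}$ for $u$ in a bounded set. Since $r/\omega(r)$ is bounded on $(0,1]$, condition \eqref{eq:test} is then equivalent to \eqref{eq:power}.

\begin{corollary}\label{cor:weibull}
Let $0<\gamma\le1$, and let $\lambda_*$ be a hazard rate such that, for some $c,C>0$,
\[
\lambda_*(a)\ge c\,a^{\gamma-1}\ \text{ for small }a>0,\qquad\lambda_*(a)\le C(1+a^{\gamma-1})\ \text{ for all }a>0 .
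\]
This includes the Weibull and gamma laws of shape $\gamma$. Let $\rho$ be linear. Consider all processes with $\lambda(x,a)=\lambda_*(a)$ and all data satisfying Hypothesis \ref{hyp:f}. Then existence for all of them, and uniqueness for all of them, are each equivalent to
\[
\int_0^1\Big(\frac r{\omega(r)}\Big)^{2/(1+\gamma)}\frac{dr}r=\infty .
\]
For $\omega(r)=r\log^\beta(1/r)$ near $0$, with $\beta\ge0$, this means $\beta\le(1+\gamma)/2$.
\end{corollary}

\begin{proof}
After the first jump the holding times are positive, independent and identically distributed, so there is no explosion. Since $\int_a^{a+h}\lambda_*\le C(h+h^\gamma/\gamma)$, these processes belong to $\mathfrak S(m)$ for some $m(h)=\min\{1,C'h^\gamma\}$. The displayed condition is equivalent to \eqref{eq:test} both for $(m,\rho,\omega)$ and for $(m,0,\omega)$. Apply Theorem \ref{thm:main} if it holds, and Theorem \ref{thm:nec}(II) if it does not.
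\end{proof}

The process in the proof of Theorem \ref{thm:nec} moves through levels $n=0,1,2,\dots$. At level $n$ the generator reads, through $z$, a signal of size $c_{n+1}$ from the next level. It converts this into a signal of size $d_n$ in time $h_n$, and then amplifies it, through $r$, to size $c_n$ in time $H_n$. Failure of \eqref{eq:test} allows infinitely many such stages to fit into a finite time.

\subsection{Choice of the scales}

\begin{lemma}\label{lem:scales}
Suppose that \eqref{eq:test} fails, and let $0<\delta\le1/10$ and $T_*>0$. There are positive numbers $c_n,d_n,h_n,\mu_n$, $n\ge0$, such that
\begin{gather}
c_{n+1}\le c_n/2,\qquad d_n\le\min\{c_n,h_n\},\qquad h_n\le2h_{n+1},\label{eq:s1}\\
\sum_{n\ge0}(5h_n+H_n)\le T_*,\qquad\text{where }H_n=4\int_{d_n}^{c_n}\frac{dr}{\rho(r)},\label{eq:s2}\\
\mu_nh_n\le\delta\,m(h_n),\qquad24\mu_nh_nc_{n+1}\le d_n,\qquad16d_n\le h_n\,\omega(\sqrt{\mu_n}\,c_{n+1}).\label{eq:s3}
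\end{gather}
If $\rho\equiv0$, they can be chosen with $d_n=c_n=8c_{n+1}$, so that $H_n=0$.
\end{lemma}

\begin{proof}
It suffices to make the series in \eqref{eq:s2} converge, since we may discard finitely many indices and relabel.

\emph{Case 1: $\int_0^1dr/\rho(r)<\infty$.} Choose $c_n\in(0,1]$ with $c_{n+1}\le c_n/2$ and $\int_0^{c_n}dr/\rho(r)\le2^{-n}$. Put
\[
h_n=2^{-n},\qquad\mu_n=\mu:=\min\{\delta m(1),\ 1/24,\ (\omega(1)/384)^2\},\qquad d_n=24\mu h_nc_{n+1}.
\]
Then \eqref{eq:s1} holds and the series converges. The first inequality in \eqref{eq:s3} follows from $m(h_n)\ge h_nm(1)$, and the second is an equality. For the third,
\[
16d_n=384\mu h_nc_{n+1}\le h_n\,\omega(1)\sqrt\mu\,c_{n+1}\le h_n\,\omega(\sqrt\mu\,c_{n+1}).
\]

\emph{Case 2: $\int_0^1dr/\rho(r)=\infty$.} For $k\ge0$ put
\[
r_k=8^{-k},\qquad P_k=\frac{r_k}{\rho(r_k)},\qquad Q_k=\kappa^{-1}\Big(\frac{\sqrt{r_k}}{\omega(\sqrt{r_k})}\Big).
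\]
Since $\min\{P_k,Q_k\}\le\Theta(\sqrt{r_k})$, the series $\sum_k\min\{P_k,Q_k\}$ converges. Since $\int_{r_{k+1}}^{r_k}dr/\rho(r)\le P_k\log8$, every tail of $\sum_kP_k$ diverges. So the set $\{k:Q_k<P_k\}$ is infinite; list it as $k_0<k_1<\cdots$. With $M=128^2/\delta$, define
\[
c_n=r_{k_n+1},\qquad d_n=r_{k_{n+1}}=8c_{n+1},\qquad
h_n=\sum_{j=0}^n2^{j-n}(MQ_{k_{j+1}}+d_j),\qquad\mu_n=\frac{\delta\,m(h_n)}{h_n}.
\]
Then \eqref{eq:s1} holds and $\sum_nh_n<\infty$. Also $H_n\le4\log8\sum_{k_n<k<k_{n+1}}P_k$. For these indices $P_k\le Q_k$, so $\sum_nH_n<\infty$.

The first two inequalities in \eqref{eq:s3} hold because $\mu_nh_n=\delta m(h_n)\le1/10$. Finally $\mu_n\le1/h_n\le1/d_n$, so $\sqrt{\mu_n}\,c_{n+1}\le\sqrt{r_{k_{n+1}}}$. By \eqref{eq:mod} and \eqref{eq:kappa},
\[
h_n\,\omega(\sqrt{\mu_n}\,c_{n+1})\ge\frac{h_n\sqrt{\mu_n}\,c_{n+1}}{\kappa(Q_{k_{n+1}})}
=\frac{\sqrt\delta\,\kappa(h_n)}{\kappa(Q_{k_{n+1}})}\,c_{n+1}\ge\sqrt{\delta M}\,c_{n+1}=16d_n .
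\]
If $\rho\equiv0$, then $k_n=n$ and $d_n=c_n$.
\end{proof}

\subsection{Construction of the counterexamples}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We treat (I) and (II) together. In case (I) apply Lemma \ref{lem:scales} with $\delta=1/10$ and $T_*=T$. In case (II) apply it with $\delta=\min\{1/10,c_*/5\}$ and with $T_*\le\min\{T,a_*\}$ so small that $\int_0^{T_*}\lambda_*\le1/2$.

\smallskip
\emph{Step 1: time windows.} We use the backward time $\tau=T-t$, so that $\tau+a$ is constant along characteristics. Put $\tau_n=\sum_{k\ge n}(3h_k+H_k)$ and
\begin{gather*}
I_n=(\tau_{n+1},\tau_{n+1}+h_n),\qquad J_n=[\tau_n-H_n,\tau_n),\qquad B_n=(\tau_n,\tau_n+2h_n),\\
A_n=(H_n+2h_n,H_n+5h_n).
\end{gather*}
These intervals lie in $[0,T_*]$, and $I_n,J_n,B_n$ are disjoint and come in this order. By \eqref{eq:s1},
\begin{equation}\label{eq:nest}
I_n\subset B_{n+1}.
\end{equation}
For $b\in B_n$ we have
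\begin{equation}\label{eq:ages}
\tau\in I_n\ \Rightarrow\ b-\tau\in A_n,\qquad\tau\in[\tau_n-H_n,b]\ \Rightarrow\ b-\tau<H_n+2h_n .
\end{equation}

\smallskip
\emph{Step 2: the process.} Let $E=(\{-1,1\}^2)^{\N}$, where $\N=\{0,1,\dots\}$. We write its points as $e=(\xi_k,\eta_k)_{k\ge0}$ and denote the left shift by $\vartheta$. Add a point $\partial$ and let $K=\N\times(E\cup\{\partial\})$. From $(n,e)$ the process jumps to $(n+1,\vartheta e)$ or to $(n+1,\partial)$, with probability $1/2$ each. From $(n,\partial)$ it jumps to $(n+1,\partial)$. All states of level $n$ have the same hazard rate $\lambda_n$. We define it, together with a number $\pi_n$, by
\[
\text{(I)}\quad\lambda_n=\mu_n1_{A_n},\quad\pi_n=3\mu_nh_n;\qquad\qquad\text{(II)}\quad\lambda_n=\lambda_*,\quad\pi_n=1 .
\]

In case (I), since $m$ is nondecreasing and $m(h)/h$ is nonincreasing,
\[
\int_a^{a+h}\lambda_n\le\delta\,\frac{m(h_n)}{h_n}\min\{h,3h_n\}\le3\delta\,m(h).
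\]
So \eqref{eq:m} holds. Each state is left with probability at most $3/10$, so there is no explosion, and $X\in\mathfrak S(m)$. In case (II) there is no explosion because the holding times after the first are positive, independent and identically distributed.

Put $G_n(a)=\exp(-\int_0^a\lambda_n)$. In both cases,
\begin{equation}\label{eq:haz}
\lambda_n\ge\mu_n\ \text{ and }\ G_n\ge\tfrac12\ \text{ on }A_n,\qquad\int_0^\infty\lambda_nG_n\,da\le\pi_n,\qquad8\pi_nc_{n+1}\le d_n .
\end{equation}
For the first inequality in case (II), note that $\lambda_*(a)\ge c_*m(h_n)/(5h_n)\ge\mu_n$ for $2h_n<a<5h_n$. If $H_n>0$ we are in case (I), and then $\lambda_n=0$ on $[0,H_n+2h_n]$.

\smallskip
\emph{Step 3: the generators.} If $H_n>0$, let $\beta_n$ solve $\beta_n'=\rho(\beta_n)/4$ with $\beta_n(\tau_n-H_n)=d_n$. By the definition of $H_n$ we have $\beta_n(\tau_n)=c_n$. If $H_n=0$, then $J_n$ is empty and $d_n=c_n$.

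Let $\phi:E\times\R\to[-1,1]$ be measurable and $4$-Lipschitz in its second variable. Let $\chi:\R\to[-2,2]$ be $2$-Lipschitz. For $x=(n,e)$ with $e\in E$, and $\tau+a\in B_n$, define
\begin{equation}\label{eq:gen}
f(t,x,a,r,z)=1_{I_n}(\tau)\,\frac{d_n}{h_nG_n(a)}\,\phi\Big(e,\frac{z(n+1,\vartheta e)-z(n+1,\partial)}{c_{n+1}}\Big)
+1_{J_n}(\tau)\,\beta_n'(\tau)\,\chi\Big(\frac r{\beta_n(\tau)}\Big).
\end{equation}
Elsewhere set $f=0$. When the first term is active, $a\in A_n$ by \eqref{eq:ages}. Hence $|f|\le2+\rho(c_0)$ by \eqref{eq:s1} and \eqref{eq:haz}.

We check the moduli. For $a\in A_n$ we have $|z(n+1,\vartheta e)-z(n+1,\partial)|\le2\|z\|_{x,a}/\sqrt{\mu_n}$. So, with $u=\|z-z'\|_{x,a}$, replacing $z$ by $z'$ changes the first term by at most
\[
\frac{2d_n}{h_n}\min\Big\{2,\frac{8u}{\sqrt{\mu_n}\,c_{n+1}}\Big\}
\le\omega(\sqrt{\mu_n}\,c_{n+1})\min\Big\{1,\frac u{\sqrt{\mu_n}\,c_{n+1}}\Big\}\le\omega(u).
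\]
Here we used \eqref{eq:s3} and \eqref{eq:mod}. Replacing $r$ by $r'$ changes the second term by at most
\[
\rho(\beta_n)\min\{1,|r-r'|/\beta_n\}\le\rho(|r-r'|).
\]
Thus $(f,0)$ satisfies Hypothesis \ref{hyp:f}.

\smallskip
\emph{Step 4: a linear computation.} Let $F$ be the function on $\Sigma$ obtained from $f$ by replacing the factors $\phi(\cdots)$ and $\chi(\cdots)$ in \eqref{eq:gen} with measurable functions $\Phi$ and $\Psi$ on $\Sigma$, where $|\Phi|\le1$ and $|\Psi|\le2$. Let $v\in\cV$ solve \eqref{eq:lin} with this source and $g=0$.

By \eqref{eq:FK}, $v$ vanishes at the states $(n,\partial)$. Along any path, the time spent at level $k$ contributes at most $2d_k+2(c_k-d_k)=2c_k$ to $\int|F(\theta_s)|ds$. Hence $|v|\le\sum_{k\ge n}2c_k\le4c_n$ at level $n$. Put
\[
w_n(b,e)=v(T-b,(n,e),0).
\]

Fix $n$, $e\in E$ and $b\in B_n$. Let $V(\tau)=v(T-\tau,(n,e),b-\tau)$ for $0\le\tau\le b$, and read $F,\Phi,\Psi$ along the same characteristic. Then $V(0)=0$ and $V(b)=w_n(b,e)$. By \eqref{eq:lin}, for almost every $\tau$,
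\begin{equation}\label{eq:ode}
\frac d{d\tau}\big(G_n(b-\tau)V(\tau)\big)=G_n(b-\tau)\Big(\tfrac12\lambda_n(b-\tau)\,w_{n+1}(\tau,\vartheta e)+F(\tau)\Big).
\end{equation}
Let $R$ be the integral over $[0,b]$ of the term containing $w_{n+1}$, and let $\bar\Phi=h_n^{-1}\int_{I_n}\Phi\,d\tau$. By \eqref{eq:haz},
\begin{equation}\label{eq:R}
|R|\le2\pi_nc_{n+1}\le d_n/4 .
\end{equation}
If $H_n=0$, integration of \eqref{eq:ode} gives
\begin{equation}\label{eq:H0}
w_n(b,e)=d_n\bar\Phi+R .
\end{equation}
If $H_n>0$, then $\lambda_n(b-\tau)=0$ and $G_n(b-\tau)=1$ for $\tau\ge\tau_n-H_n$, by \eqref{eq:ages}. In this case \eqref{eq:ode} gives
\begin{equation}\label{eq:H1}
V(\tau_n-H_n)=d_n\bar\Phi+R,\qquad V'=\beta_n'\Psi\ \text{ a.e.\ on }J_n,\qquad w_n(b,e)=V(\tau_n).
\end{equation}

\smallskip
\emph{Step 5: two solutions.} Write $\tr_j(u)=\max\{-j,\min\{u,j\}\}$. Let $f_1$ be the generator given by $\phi(e,u)=\tr_1(4u)$ and $\chi(u)=\tr_1(2u)$. The zero function is a solution.

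Let $v$ be the bounded function of Step 4 for $\Phi=\Psi=1$. By \eqref{eq:R}--\eqref{eq:H1}, for every $b\in B_n$ we have
\[
V=\beta_n+R\ge\tfrac34\beta_n\ \text{ on }J_n,\qquad w_n(b,e)=c_n+R\ge\tfrac34c_n .
\]
For $z=\nabla v$, the second argument of $\phi$ in \eqref{eq:gen} is $w_{n+1}(\tau,\vartheta e)/c_{n+1}$. By \eqref{eq:nest} it is at least $3/4$ for $\tau\in I_n$. So both factors $\phi(\cdots)$ and $\chi(\cdots)$ equal $1$ wherever they are active. Thus $f_1[v]=F$, and $v$ is a nonzero solution.

\smallskip
\emph{Step 6: no solution.} Let $f_2$ be the generator given by
\[
\phi(e,u)=\xi_0\tr_1(4u+2\eta_0),\qquad\chi=\tr_2 .
\]
Suppose that $v$ is a solution. Step 4 applies to it, with $F=f_2[v]$. The average $\bar\Phi$ is now
\[
s_n(e):=\frac1{h_n}\int_{I_n}\phi\Big(e,\frac{w_{n+1}(\tau,\vartheta e)}{c_{n+1}}\Big)d\tau\in[-1,1].
\]
It is measurable in $e$ and does not depend on $b\in B_n$.

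Put $u=s_n(e)+R/d_n$, so that $|u|\le5/4$. If $H_n>0$, then $V$ and $u\beta_n$ both solve the Lipschitz equation $V'=\beta_n'\tr_2(V/\beta_n)$ on $J_n$, with the same initial value. They coincide, and so $w_n(b,e)=uc_n$. If $H_n=0$, the same identity is \eqref{eq:H0}. In either case,
\begin{equation}\label{eq:close}
|w_n(b,e)/c_n-s_n(e)|\le\tfrac14\qquad(b\in B_n).
\end{equation}

We have $\phi(e,u)=\xi_0\operatorname{sgn}u$ for $|u|\ge3/4$, and $\phi(e,u)=\xi_0\eta_0$ for $\eta_0u\ge-1/4$. Using \eqref{eq:close} at level $n+1$, together with \eqref{eq:nest}, we obtain
\begin{align}
|s_{n+1}(\vartheta e)|=1\quad&\Longrightarrow\quad s_n(e)=\xi_0\,s_{n+1}(\vartheta e),\label{eq:pass}\\
\eta_0\,s_{n+1}(\vartheta e)\ge0\quad&\Longrightarrow\quad s_n(e)=\xi_0\eta_0.\label{eq:kick}
\end{align}

Let $\mathbf P$ be the probability on $E$ under which all the $\xi_k$ and $\eta_k$ are independent symmetric signs. By \eqref{eq:pass} and \eqref{eq:kick},
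\[
\{|s_n|<1\}\subset\{|s_{n+1}\circ\vartheta|<1\}\cap\{\eta_0\,(s_{n+1}\circ\vartheta)<0\}.
\]
The sequence $\vartheta e$ has law $\mathbf P$ and is independent of $\eta_0$. Hence $\mathbf P(|s_n|<1)\le\frac12\mathbf P(|s_{n+1}|<1)$. Iterating, we find that $|s_n|=1$ a.s.\ for every $n$. Now \eqref{eq:pass} gives, for every $k$,
\[
s_0=\xi_0\xi_1\cdots\xi_k\,(s_{k+1}\circ\vartheta^{k+1})\qquad\mathbf P\text{-a.s.}
\]
The sign $\xi_k$ is independent of all the other coordinates and occurs only once on the right. So the conditional expectation of $s_0$ given $(\xi_j,\eta_j)_{j<k}$ is zero. By martingale convergence $s_0=0$ a.s. This contradicts $|s_0|=1$, so no solution exists.
\end{proof}

In the setting of Theorem \ref{thm:nec}(II), uniqueness already fails on four states, with a generator independent of $t$ and $r$. The equation then reduces to a Volterra equation of the kind studied in \cite{Gri}.

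\begin{example}\label{ex:four}
Under the assumptions of Theorem \ref{thm:nec}(II), replace $\omega$ by $\min\{\omega,1\}$; the test still fails. Let $K=\{-1,1\}\times\{0,1\}$ and $\lambda=\lambda_*$. From $(\sigma,i)$ the process jumps to $(\pm1,1-i)$, with probability $1/2$ each. Take $g=0$ and
\[
f((\sigma,i),a,z)=\sigma\,\omega\Big(\tfrac12\sqrt{\lambda_*(a)}\,\big|z(1,1-i)-z(-1,1-i)\big|\Big).
\]
The argument of $\omega$ is a seminorm in $z$ bounded by $\|z\|_{(\sigma,i),a}$, and $\omega$ is subadditive. So Hypothesis \ref{hyp:f} holds. On nonnegative measurable functions on $[0,T]$ consider the monotone operator
\[
\mathcal Tw(b)=\int_0^be^{-\int_0^a\lambda_*}\,\omega\big(\sqrt{\lambda_*(a)}\,w(b-a)\big)\,da\le T .
\]
With the scales of case (II), put $w_0(b)=\sup\{c_n:\tau_n<b\}$ for $b>0$, and $w_0(0)=0$. If $b>\tau_n$ and $2h_n<a<3h_n$, then $b-a>\tau_{n+1}$. By \eqref{eq:haz} and \eqref{eq:s3},
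\[
\mathcal Tw_0(b)\ge\tfrac12h_n\,\omega(\sqrt{\mu_n}\,c_{n+1})\ge c_n .
\]
Thus $\mathcal Tw_0\ge w_0$, and $\mathcal T^kw_0$ increases to a bounded fixed point $w$ which is positive on $(0,T]$.

Let $v$ solve \eqref{eq:lin} with $F(t,(\sigma,i),a)=\sigma\,\omega(\sqrt{\lambda_*(a)}\,w(T-t))$. After the first jump the sign is symmetric and independent of the jump times. So \eqref{eq:FK} gives $v(t,(\sigma,i),0)=\sigma\,\mathcal Tw(T-t)=\sigma w(T-t)$. Hence $f[v]=F$, and $v$ and $0$ are distinct solutions of \eqref{eq:K}.
\end{example}

\section{Optimal control}\label{sec:control}

We close with the intensity control problem of \cite{BC}. Only the Lipschitz case of Theorem \ref{thm:main} is needed here, and the verification argument is that of \cite{CF} and \cite{BC}. Neither the hazard rate nor the factor by which the control multiplies it has to be bounded.

Let $U$ be a measurable space of actions. Let $l:\Sigma\times U\to\R$ and $\psi:\Sigma\times K\times U\to[0,\infty)$ be measurable.

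\begin{hypothesis}\label{hyp:c}
There is $L<\infty$ such that $\|\psi(\theta,\cdot,u)-1\|_{x,a}\le L$ for all $\theta=(t,x,a)$ and $u$. The Hamiltonian
\[
f(\theta,z)=\inf_{u\in U}\mathsf h(\theta,z,u),\qquad\mathsf h(\theta,z,u)=l(\theta,u)+\int_Kz(y)\,(\psi(\theta,y,u)-1)\,\nu(x,a,dy),
\]
is finite, and $(f,g)$ satisfies (i), (ii) and (iv) of Hypothesis \ref{hyp:f}.
\end{hypothesis}

Fix $\theta$. For a predictable $U$-valued process $u$, let $\mathcal E^u$ be the stochastic exponential of
\[
\int_0^\cdot\!\!\int_K(\psi(\theta_{s-},y,u_s)-1)\,q(ds\,dy).
\]
It is nonnegative, and $d\langle\mathcal E^u\rangle_s\le L^2(\mathcal E^u_{s-})^2ds$. By localization and Gronwall's lemma it is a square-integrable martingale. The cost is
\[
J(\theta,u)=\E^{x,a}\Big[\mathcal E^u_{T-t}\Big(g(X_{T-t},a_{T-t})+\int_0^{T-t}l(\theta_s,u_s)\,ds\Big)\Big].
\]
It is well defined in $(-\infty,\infty]$, because $l\ge f(\cdot,0)\in\cH$.

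\begin{corollary}
Under Hypotheses \ref{hyp:X} and \ref{hyp:c}, the Hamilton--Jacobi--Bellman equation \eqref{eq:K} has a unique solution $v$, and $v(\theta)\le J(\theta,u)$ for every control $u$. Suppose that a control $u^*$ minimizes $\mathsf h(\theta_{s-},\nabla v(\theta_{s-}),\cdot)$, $ds\otimes d\P^{x,a}$-a.e. Then $u^*$ is optimal and $v(\theta)=J(\theta,u^*)$.
\end{corollary}

\begin{proof}
The Hamiltonian is $L$-Lipschitz in $z$, so Theorem \ref{thm:main} applies with $m\equiv1$. Let $(Y,Z)$ be given by \eqref{eq:rep}. Put $M=\int_0^\cdot\int_KZ\,dq$ and $\Lambda_s=\mathsf h(\theta_{s-},Z_s,u_s)-l(\theta_{s-},u_s)$, so that $|\Lambda_s|\le L\|Z_s\|$. Both $M$ and $\mathcal E^u$ are square-integrable martingales, and therefore
\[
\E[\mathcal E^u_{T-t}M_{T-t}]=\E\langle\mathcal E^u,M\rangle_{T-t}=\E\int_0^{T-t}\mathcal E^u_{s-}\Lambda_s\,ds=\E\Big[\mathcal E^u_{T-t}\int_0^{T-t}\Lambda_s\,ds\Big].
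\]
Multiply \eqref{eq:bsde} at $s=0$ by $\mathcal E^u_{T-t}$ and take expectations. This gives
\[
J(\theta,u)-v(\theta)=\E\Big[\mathcal E^u_{T-t}\int_0^{T-t}\big(\mathsf h(\theta_s,Z_s,u_s)-f(\theta_s,Z_s)\big)\,ds\Big].
\]
The integrand is nonnegative, and it vanishes almost everywhere for $u=u^*$.
\end{proof}

\end{document}
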